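\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{mylemma}[theorem]{Lemma}
\newtheorem{mycorollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{When degrees can replace triangles in binomial random intersection graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}
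\institute{}
\maketitle

\begin{abstract}
The attribute intensity $\mu=mp$ of a binomial random intersection graph $G(n,m,p)$ can be estimated by counting triangles or, more cheaply, from the node degrees. This paper determines how much accuracy is lost by using only the degrees. Suppose that $mp$ and $np$ tend to infinity and that the mean degree is at most a small power of $n$. We prove that the optimal asymptotic variance of the relative error, over all functions of the degree sequence, is $n^{-1}\{\mu^{-1}+(\frac12+8\pi^2\mu^2e^{-4\pi^2m/n})^{-1}\}$. Two sharp thresholds follow. Below $m=n\log\mu/(4\pi^2)$ the degrees are as good as the whole graph, although the known degree-based moment estimator has efficiency zero. Above twice this value, no function of the degrees improves on that estimator. The optimum is attained by an explicit linear-time estimator which reads the phase of a periodic ripple in the degree histogram.
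\end{abstract}

\keywords{random intersection graph, degree sequence, moment estimator, asymptotic efficiency, sharp threshold, Neyman type A distribution}

\section{Introduction}

A random intersection graph describes a network in which links arise from shared attributes. In the binomial model $G(n,m,p)$ of \cite{KSS}, each of $n$ nodes receives each of $m$ attributes independently with probability $p$, and nodes with a common attribute are adjacent. The mean number $\mu=mp$ of attributes per node, called the attribute intensity, governs both the clustering of the graph and the spread of its degrees \cite{Bloznelis,DK}.

Karjalainen and Leskel\"a \cite{KL} turned these two effects into two consistent estimators of $\mu$. The first, $\hat\mu_1$, requires the number of triangles. The second, $\hat\mu_2$, requires only two moments of the degrees, but had the larger variance in a simulation experiment. One may ask whether the fault lies with the estimator or with the data. Does the degree sequence carry less information about $\mu$ than the graph?

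In this paper we answer the question when $mp$ and $np$ are large. We find the optimal asymptotic variance among all estimators based on degrees, and construct an estimator which attains it. The answer depends on the ratio $m/n$ and has three phases. Below $(\log\mu)/(4\pi^2)$ nothing is lost by discarding everything but the degrees. Above $(\log\mu)/(2\pi^2)$ the estimator $\hat\mu_2$ already makes the best use of them, and its variance exceeds that of $\hat\mu_1$ by a factor $2\mu$. In between, the degree sequence is much more informative than its first two moments and much less informative than the graph. The main work is the lower bound. The degrees are dependent, and the bound has to cover every function of them, including those which exploit exact arithmetic relations.

Earlier work on inference in these models includes consistent moment estimation with thinned communities \cite{KvLL} and thresholds for distinguishing the model from an Erd\H{o}s--R\'enyi graph \cite{BBN}. Normal approximations are known for the clustering coefficient \cite{BJ} and for subgraph counts \cite{BKL,RS}. The limiting law of a single degree \cite{DK,Stark} is Neyman's type A distribution \cite{Neyman}. Its multimodality \cite{Barton} and the inefficiency of moment estimators for independent samples from it \cite{Shenton} are classical. The idea of measuring the spacing of modes with a trigonometric average underlies Kendall's quantogram \cite{Kendall}, and is used to calibrate image sensors \cite{HH}. Our estimator adapts this idea. We know of no earlier lower bound for estimation from the degree sequence of a random intersection graph, and the two thresholds appear to be new.

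Section~\ref{sec:Model} fixes the model and the parameter regime, and Section~\ref{sec:Results} states the results. Section~\ref{sec:Proofs} contains the proofs, and Section~\ref{sec:Conclusions} some closing remarks.

\section{Model description}
\label{sec:Model}

\subsection{Binomial random intersection graph}

Let $W_1,\dots,W_m$ be independent random subsets of $\{1,\dots,n\}$, each containing every node independently with probability $p$. In $G=G(n,m,p)$ two nodes are adjacent when some $W_k$ contains both. We call $C_k=|W_k|$ the \emph{size} of attribute $k$, denote the degree sequence by $D=(D_1,\dots,D_n)$, and put
\[
 \mu=mp,\qquad \gamma=np,\qquad \beta=m/n=\mu/\gamma,\qquad \lambda=\mu\gamma .
\]
Let $Y$ be Poisson with mean $\gamma$. The law of one degree is close to that of a sum $\xi$ of a Poisson$(\mu)$ number of independent copies of $Y$. This variable has mean $\lambda$ and variance $\sigma^2=\lambda(1+\gamma)$, and
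\begin{equation}
 \label{eq:psi}
 \E e^{z\xi}=e^{\psi(z)},\qquad \psi(z)=\mu\bigl(e^{\gamma(e^z-1)}-1\bigr).
\end{equation}

\subsection{Parameter regime}

We consider sequences of models with $n\to\infty$ such that\footnote{We write $f\ll g$ for $f/g\to0$ and $f\sim g$ for $f/g\to1$. The falling factorial is denoted by $(x)_j$.}
\begin{equation}
 \label{eq:Regime}
 \mu\gg1,\qquad \gamma\gg1,\qquad \lambda=O(n^{\varepsilon_0}).
\end{equation}
Here $\varepsilon_0>0$ is a small absolute constant, which we do not optimise. No relation between $\mu$ and $\gamma$ is assumed, and both may grow arbitrarily slowly. Hence the results also describe the balanced sparse regime of \cite{KL}, where $\mu$ and $\gamma$ are fixed, in the limit in which first $n\to\infty$ and then $\mu,\gamma\to\infty$.

\subsection{Partially observed graphs}

If $n_0$ nodes are selected independently of $G$, as in \cite{KL}, then the subgraph which they induce is distributed as $G(n_0,m,p)$ and has the same attribute intensity. We therefore let $n$ stand for the number of observed nodes throughout.

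\section{Main results}
\label{sec:Results}

\subsection{Accuracy of the moment estimators}

Let $N_{K_3}$ and $N_{S_2}$ be the numbers of triangles and 2-stars in $G$. Put $\bar D=n^{-1}\sum_iD_i$ and $V=n^{-1}\sum_i(D_i-\bar D)^2$. The estimators of \cite{KL} can be written as
\[
 \hat\mu_1=\frac{N_{S_2}}{3N_{K_3}}-1,\qquad
 \hat\mu_2=\frac{\bar D}{\hat\gamma},\qquad\text{where}\quad \hat\gamma=\frac{V}{\bar D}-1 .
\]
All estimators are set to zero when their formulas are undefined. The following result provides our two benchmarks.

\begin{theorem}
\label{the:Moment}
In the regime \eqref{eq:Regime},
\[
 \sqrt{n\mu}\,\Bigl(\frac{\hat\mu_1}{\mu}-1\Bigr)\dto N(0,1)
 \qquad\text{and}\qquad
 \sqrt{\frac n2}\,\Bigl(\frac{\hat\mu_2}{\mu}-1\Bigr)\dto N(0,1).
\]
\end{theorem}

\subsection{A phase-corrected estimator}

A node with $j$ attributes has degree about $j\gamma\pm\sqrt{j\gamma}$. The degree histogram therefore carries a ripple of period $\gamma$, whose relative amplitude turns out to be of order $e^{-2\pi^2\beta}$. A typical degree lies $\mu$ periods away from the origin, so the phase of the ripple is very sensitive to $\gamma$. To exploit this, define
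\begin{equation}
 \label{eq:omega}
 \omega=\arcsin(2\pi/\gamma),\qquad
 \kappa=e^{-\gamma(1-\cos\omega)},\qquad
 A=2\pi\mu\kappa\,e^{-\mu(1-\kappa)} .
\end{equation}
The frequency $\omega$ is chosen so that $\E\sin(\omega\xi)=0$. Let $\hat\omega$ and $\hat A$ be obtained by substituting $(\hat\mu_2,\hat\gamma)$ for $(\mu,\gamma)$, and set
\begin{equation}
 \label{eq:Mu3}
 \hat\mu_3=\hat\mu_2\Bigl(1-\frac{4\hat A}{1+4\hat A^2}\cdot\frac1n\sum_{i=1}^n\sin(\hat\omega D_i)\Bigr).
\end{equation}
Given the degrees, this takes $O(n)$ operations. Its accuracy is described by
\begin{equation}
 \label{eq:v}
 v=\frac1\mu+\frac1J,\qquad\text{where}\quad J=\frac12+8\pi^2\mu^2e^{-4\pi^2m/n}.
\end{equation}

\begin{theorem}
\label{the:Upper}
In the regime \eqref{eq:Regime}, $\sqrt{n/v}\,(\hat\mu_3/\mu-1)\dto N(0,1)$.
\end{theorem}

Informally, the term $1/\mu$ comes from the fluctuation of the realised number of attributes per node, and $J$ is the information about that number carried by one degree. The width of the histogram contributes $\frac12$ to $J$, and the ripple contributes the rest.

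\subsection{Optimality}

Our main result says that the degree sequence contains nothing more. Let $\ell\ge0$ be a bounded continuous even function which is nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Let $\Theta(u,R)$ be the set of pairs $(m',p')$ for which $|m'/m-1|$ and $|p'/p-1|$ are at most $R\sqrt{u/n}$. The local risk of an estimator $T$ at variance level $u$ is
\[
 \mathcal R(T,u)=\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \sup_{(m',p')\in\Theta(u,R)}
 \E_{m',p'}\,\ell\Bigl(\sqrt{\frac nu}\,\frac{T-m'p'}{\mu}\Bigr).
\]

\begin{theorem}
\label{the:Lower}
In the regime \eqref{eq:Regime}:
\begin{enumerate}[(i)]
\item Every estimator $T$ based on the degree sequence satisfies $\mathcal R(T,v)\ge\E\ell(Z)$, with equality for $T=\hat\mu_3$.
\item Every estimator $T$ based on the whole graph satisfies $\mathcal R(T,1/\mu)\ge\E\ell(Z)$, with equality for $T=\hat\mu_1$.
\end{enumerate}
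\end{theorem}

The inequality in (ii) is elementary and is included for comparison.

\subsection{Two thresholds}

By these results, the efficiency of the degree sequence relative to the graph is $1/(\mu v)$, and the efficiency of $\hat\mu_2$ among degree-based estimators is $v/2$. Their limits can be read from \eqref{eq:v}.

\begin{mycorollary}
Assume \eqref{eq:Regime} and let $x\in[-\infty,\infty]$.
\begin{enumerate}[(i)]
\item If $4\pi^2m/n-\log\mu\to x$, then the efficiency of the degree sequence tends to $(1+e^{x}/(8\pi^2))^{-1}$.
\item If $4\pi^2m/n-2\log\mu\to x$, then the efficiency of $\hat\mu_2$ among degree-based estimators tends to $(1+16\pi^2e^{-x})^{-1}$.
\end{enumerate}
\end{mycorollary}

In particular, if $4\pi^2m/n=\alpha\log\mu$ for a constant $\alpha>0$, then
\[
 v\ \sim\
 \begin{cases}
  \mu^{-1}, &\quad \alpha<1,\\
  \mu^{\alpha-2}/(8\pi^2), &\quad 1<\alpha<2,\\
  2, &\quad \alpha>2.
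 \end{cases}
\]
The two thresholds differ by a factor of two in the number of observed nodes. They also grow very slowly. For $\mu=100$, formula \eqref{eq:v} places the midpoints of the two transitions near $m/n=0.23$ and $m/n=0.36$.

\section{Proofs}
\label{sec:Proofs}

We assume \eqref{eq:Regime} throughout. The letter $c$ denotes a positive absolute constant, and $\Lambda$ denotes a power of $\lambda$ with an absolute positive exponent. Both may change between occurrences. Only finitely many exponents occur, and $\varepsilon_0$ is chosen so small that $\Lambda\le n^{0.0001}$ in every case, for large $n$.

Section~\ref{sec:Averages} is all that is needed for Theorems~\ref{the:Moment} and~\ref{the:Upper}. Sections~\ref{sec:Fourier}--\ref{sec:Likelihood} prepare the lower bound. They compute the information in one degree, replace the graph by an urn model, and expand the likelihood of the whole degree vector in that model.

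\subsection{Averages over the degrees}
\label{sec:Averages}

\begin{mylemma}
\label{lem:CLT}
Let $f(d)$ be a real function which is a sum of boundedly many terms $\alpha d^je^{\ii\theta d}$ with $|\alpha|\le\Lambda$, $j\in\{0,1,2\}$ and $\theta\in\R$. Put $g(y)=\E f(\xi+y)-\E f(\xi)$ and
\begin{equation}
 \label{eq:Sigma}
 \Sigma(f)=\Var f(\xi)+\lambda\bigl(\E g(Y+1)^2-(\E g(Y))^2\bigr).
\end{equation}
Then $F=n^{-1/2}\sum_i(f(D_i)-\E f(\xi))$ is $O_p(\Lambda)$. If $\Sigma(f)\ge1/\Lambda$, then $F/\sqrt{\Sigma(f)}\dto N(0,1)$.
\end{mylemma}

\begin{proof}
Let $\tilde D_i=\sum_{k:\,i\in W_k}(C_k-1)$. Then $D_i\le\tilde D_i$, with equality unless $\{i,j\}\subset W_k\cap W_l$ for some $j\ne i$ and $k<l$. The expected number of such tuples $(i,j,k,l)$ is at most $\lambda^2$, and conditionally on any one of them $\E\tilde D_i^2\le\Lambda$. Hence $\tilde F=\sum_if(\tilde D_i)$ differs from $\sum_if(D_i)$ by $O_p(\Lambda)$.

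Write $\chi_z(y)=e^{zy}-1$ and let $Y_j$ be $\Bin(n-j,p)$. By the independence of the attributes,
\[
 \E e^{z\tilde D_1+w\tilde D_2}
 =\bigl(1+p\,\E\chi_z(Y_1)+p\,\E\chi_w(Y_1)+p^2\,\E(\chi_z\chi_w)(Y_2+1)\bigr)^m .
\]
Uniformly for $|\re z|,|\re w|\le1/\lambda$, this gives $\E e^{z\tilde D_1}=e^{\psi(z)}+O(\Lambda/n)$ and
\begin{multline*}
 n\bigl(\E e^{z\tilde D_1+w\tilde D_2}-\E e^{z\tilde D_1}\,\E e^{w\tilde D_2}\bigr)\\
 =\lambda e^{\psi(z)+\psi(w)}\bigl(\E(\chi_z\chi_w)(Y+1)-\E\chi_z(Y)\,\E\chi_w(Y)\bigr)+O(\Lambda/n).
\end{multline*}
By Cauchy's formula these estimates may be differentiated at imaginary $z,w$. The function $g$ associated with $f(d)=e^{zd}$ is $e^{\psi(z)}\chi_z$, so linearity yields $\E\tilde F=n\E f(\xi)+O(\Lambda)$ and $\Var\tilde F=n\Sigma(f)+O(\Lambda)$. This proves the first claim.

Changes on disjoint sets of nodes affect $\tilde F$ additively. Therefore joining $k$ and $l$ when $W_k\cap W_l\ne\emptyset$ is a symmetric interaction rule in the sense of Chatterjee \cite{Chatterjee}. By \cite[Theorem 2.5]{Chatterjee}, the Wasserstein distance from the standardised $\tilde F$ to $N(0,1)$ is at most a constant times
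\[
 \frac{m^{1/2}}{\Var\tilde F}\bigl(\E\max_k\Delta_k^8\bigr)^{1/4}(\E\delta^4)^{1/4}
 +\frac{\sum_k\E|\Delta_k|^3}{(\Var\tilde F)^{3/2}} .
\]
Here $\Delta_k$ is the change in $\tilde F$ when $W_k$ is resampled, and $\delta-1$ is the number of sets meeting $W_1$ among $m+3$ independent copies. Since $\E\Delta_k^8\le\Lambda$, $\E\delta^4\le\Lambda$ and $m\le\lambda n$, the bound is at most $\Lambda n^{-1/4}$.
\qed
\end{proof}

\subsection{Information in a single degree}
\label{sec:Fourier}

In Sections~\ref{sec:Fourier}--\ref{sec:Likelihood} we assume $\beta\gg1$, and write $L=\log\mu$ and $\rho=e^{-2\pi^2\beta}$. Then $\lambda\le\mu^2$, so that $\Lambda e^{-cL^2}\to0$.

Call $\nu=(\nu_y)_{y\in\cY}$ \emph{admissible} if $\cY$ is an interval of positive integers and
\[
 \max\cY=O(\gamma+L),\qquad \min_{y\in\cY}\nu_y\ge1/\Lambda,\qquad
 \sum_{y\ge1}|\nu_y-\mu\pr(Y=y)|\le\lambda^{-50},
\]
where $\nu_y=0$ outside $\cY$. Let $X=(X_y)_{y\in\cY}$ have independent Poisson$(\nu_y)$ coordinates, and put $\xi_\nu=\sum_yyX_y$. Let $\cH$ be the space of functions $g$ on $\cY$ with $\sum_y\nu_y\,y\,g(y)=0$, with the inner product of $L^2(\nu)$. For $g\in\cH$ define
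\[
 S_g=\sum_yg(y)(X_y-\nu_y),\qquad q(g)=\E\bigl(\E[S_g\mid\xi_\nu]\bigr)^2 .
\]
Thus $q(g)$ is the Fisher information in $\xi_\nu$ for a perturbation of $\nu$ in the direction $\nu g$. Increasing $\log\mu$ with $\lambda$ fixed corresponds to the function $1+\gamma-y$, so we are mainly interested in $g$ such that
\begin{equation}
 \label{eq:g}
 g\in\cH,\qquad \max_{y\in\cY}|g(y)-(1+\gamma-y)|\le\lambda^{-10}.
\end{equation}

\begin{mylemma}
\label{lem:Fourier}
The following hold uniformly over admissible $\nu$.
\begin{enumerate}[(i)]
\item For integers $d=\lambda+\sigma x$ with $|x|\le L$, both $\pr(\xi=d)$ and $\pr(\xi_\nu=d)$ equal $(1+o(1))(2\pi\sigma^2)^{-1/2}e^{-x^2/2}$. Also $\pr(|\xi-\lambda|>\sigma x)\le3e^{-x^2/2}$ for $0\le x\le L$.
\item $q(g)=o(\|g\|^2)$ uniformly over $g\in\cH$.
\item $q(g)\sim J$ if $g$ satisfies \eqref{eq:g}.
\end{enumerate}
\end{mylemma}

\begin{proof}
Fix $d$ as in (i), let $\tau=x/\sigma$, and put
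\[
 \Phi(\theta)=e^{\psi(\tau+\ii\theta)-(\tau+\ii\theta)d+x^2/2},\qquad
 \Gamma_g(z)=\sum_y\nu_yg(y)(e^{zy}-1).
\]
Fourier inversion gives $\pr(\xi=d)=(2\pi)^{-1}e^{-x^2/2}\int_{-\pi}^\pi\Phi$. For $|\re z|\le L/\sigma$, admissibility and the Cauchy--Schwarz inequality give $\sum_y\nu_y(e^{zy}-1)=\psi(z)+O(\lambda^{-10})$. Hence the same formula holds for $\xi_\nu$ with an integrand $\Phi_\nu=(1+O(\lambda^{-10}))\Phi$. Because $\E S_ge^{z\xi_\nu}=\Gamma_g(z)\E e^{z\xi_\nu}$,
\begin{equation}
 \label{eq:Ratio}
 \E[S_g\mid\xi_\nu=d]
 =\frac{\int_{-\pi}^\pi\Gamma_g(\tau+\ii\theta)\Phi_\nu(\theta)\,d\theta}{\int_{-\pi}^\pi\Phi_\nu(\theta)\,d\theta}.
\end{equation}
Let $\theta_1=2\pi/\gamma$. The $j$th \emph{arc} consists of the points $j\theta_1+r$ with $|r|\le L/\sigma$. We use the arcs with $|j|\le L$ if $\beta\le L^2$, and only the arc $j=0$ otherwise.

\emph{Off the arcs.} With $\gamma'=\gamma e^\tau=\gamma+o(1)$ we have
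\[
 \psi(\tau)-\re\psi(\tau+\ii\theta)
 =\mu e^{\gamma'-\gamma}\bigl(1-e^{-\gamma'(1-\cos\theta)}\cos(\gamma'\sin\theta)\bigr),
\]
which is at least $c\mu\min\{1,\ \gamma\theta^2+\operatorname{dist}(\gamma'\sin\theta,2\pi\Z)^2\}$. Off the arcs this is at least $cL^2$. Indeed, if $\beta>L^2$, use the term $\gamma\theta^2$ for $|\theta|\ge1/\gamma$ and the distance term for smaller $|\theta|$. If $\beta\le L^2$, use $\gamma\theta^2$ for $|\theta|\ge L/\gamma$, and note that $\gamma'\sin\theta=\gamma\theta+o(\mu^{-1/2})$ for smaller $|\theta|$. Since $|\Gamma_g|=O(\sqrt\mu\,\|g\|)$, this part of the integrals is negligible in all that follows.

\emph{On the arcs.} Write $\zeta=\tau+\ii r$ and $u(z)=\gamma(e^z-1)$. Taylor expansion gives
\begin{equation}
 \label{eq:Taylor}
 \psi(\zeta)=\lambda\zeta+\tfrac12\sigma^2\zeta^2+O(L^3\mu^{-1/2}).
\end{equation}
Arcs with $j\ne0$ occur only when $\gamma\ge\mu/L^2$, and then
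\begin{equation}
 \label{eq:u}
 u(\zeta+\ii j\theta_1)=u(\zeta)+2\pi\ii j-2\pi^2j^2/\gamma+O(L^4\mu^{-3/2}).
\end{equation}
As $u(\zeta)=O(L\mu^{-1/2})$, we get $\psi(\zeta+\ii j\theta_1)=\psi(\zeta)-2\pi^2j^2\beta+O(L^5\mu^{-1/2})$. So on every arc
\begin{equation}
 \label{eq:Arc}
 \Phi(j\theta_1+r)=(1+O(\mu^{-1/3}))\,\rho^{j^2}e^{-\ii j\theta_1d}\,e^{-\sigma^2r^2/2}.
\end{equation}
Since $\rho\to0$, this proves the local estimates in (i). The tail bound follows from \eqref{eq:Taylor} and Chernoff's inequality. Similarly, for $z=\pm L/\sigma$,
\[
 \E S_g^2e^{z(\xi_\nu-\lambda)}
 =\Bigl(\sum_y\nu_yg(y)^2e^{zy}+\Gamma_g(z)^2\Bigr)\E e^{z(\xi_\nu-\lambda)}
 =O\bigl(\mu\|g\|^2e^{L^2/2}\bigr).
\]
Thus the values with $|x|>L$ contribute only $O(\mu\|g\|^2e^{-L^2/2})$ to $q(g)$.

(ii) For $g\in\cH$ we may replace $e^{zy}-1$ by $e^{zy}-1-\zeta y$ in $\Gamma_g(z)$. At $z=\zeta+\ii j\theta_1$ we have $e^{zy}=e^{\zeta y}e^{\ii j\theta_1(y-\gamma)}$, and $\zeta y\to0$ uniformly on $\cY$. Hence
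\[
 e^{zy}-1-\zeta y=O\bigl(|\zeta y|^2+|j|\,|y-\gamma|/\gamma\bigr),
\]
and the Cauchy--Schwarz inequality gives $\Gamma_g(z)=O(L^2\mu^{-1/2}+|j|\sqrt\beta)\|g\|$. By \eqref{eq:Arc}, the ratio \eqref{eq:Ratio} is $O(L^2\mu^{-1/2}+\rho\sqrt\beta)\|g\|=o(\|g\|)$.

(iii) Under \eqref{eq:g} we have $\Gamma_g=\mu((1-u)e^u-1)+O(\lambda^{-5})$. This equals $-\frac12(1+o(1))\sigma^2\zeta^2+o(1)$ on the arc $j=0$. By \eqref{eq:u} it equals $-(1+o(1))2\pi\ii j\mu$ on the other arcs. Inserting these into \eqref{eq:Ratio} yields
\[
 \E[S_g\mid\xi_\nu=d]=-\tfrac12(x^2-1)-4\pi\mu\rho\sin(\theta_1d)+o(1+x^2+\mu\rho).
\]
Now square and sum over $d$ using (i). Because $1\ll\gamma\ll\sigma$, the variables $x$ and $\theta_1d \bmod 2\pi$ are asymptotically independent, standard normal and uniform, with Gaussian domination. Hence $q(g)\sim\frac12+8\pi^2\mu^2\rho^2=J$.
\qed
\end{proof}

\subsection{Reduction to an urn model}
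\label{sec:Urn}

For a random lattice vector $U$ and a vector $u$, define the overlap
\[
 \ov(U;u)=\sum_x\min\{\pr(U=x),\pr(U=x+u)\}.
\]
If it equals $\epsilon$, then the law of $U$ is a mixture in which, with probability $\epsilon$, $U=U'+\eta u$ for a fair coin $\eta\in\{0,1\}$ independent of $U'$. This is the device behind Mineka's coupling \cite{Mineka}. It implies
\begin{equation}
 \label{eq:Overlap1}
 \Var(\theta\cdot U)\ge\tfrac14\epsilon(\theta\cdot u)^2,\qquad
 |\E e^{\ii\theta\cdot U}|\le1-\epsilon\bigl(1-|\cos(\theta\cdot u/2)|\bigr).
\end{equation}
A unit shift changes $\Bin(k,\frac12)$ by $O(k^{-1/2})$ in total variation. So the sum $S$ of $r$ independent copies of $U$ also satisfies
\begin{equation}
 \label{eq:Overlap2}
 \dtv(S,S+u)=O((r\epsilon)^{-1/2}).
\end{equation}

In the \emph{urn model}, attribute $k$ has a $\Bin(n,p)$ size $C_k$ as before. It draws $C_k$ nodes uniformly with replacement, and each draw adds $C_k-1$ to the load of the drawn node. Let $D^*$ be the vector of final loads.

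\begin{mylemma}
\label{lem:Urn}
$\dtv(D,D^*)\to0$.
\end{mylemma}

\begin{proof}
Both vectors are exchangeable, so it suffices to compare their histograms. Let $r=\lfloor n^{1/3}\rfloor$. Call the last $3r$ attributes \emph{new} and the others \emph{old}. We show that the old attributes cause a small discrepancy, which is then hidden by the randomness of the new ones. Let $\cB_j$ be the set of integers within distance $j\sigma\sqrt{\log\lambda}$ of $\lambda$. By Lemma~\ref{lem:Fourier}(i), $\pr(\xi\notin\cB_3)\le3\lambda^{-9/2}$ and $\pr(\xi=x)\ge1/\Lambda$ for $x\in\cB_4$.

\emph{Old attributes.} Couple the models by letting $W_k$ be the set of drawn nodes, filled up to size $C_k$ with uniformly chosen further nodes. Let $d$ and $d^*$ be the degrees and loads produced by the old attributes, with histograms $H$ and $H^*$. A \emph{defect} at node $i$ is one of the following:
\begin{itemize}
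\item an old attribute which draws $i$ repeatedly or is filled up with $i$;
\item a triple $(j,k,l)$ with $j\ne i$, old $k<l$, and $\{i,j\}\subset W_k\cap W_l$.
\end{itemize}
A node without defects has $d_i=d^*_i$, and the expected number of defects is $O(\lambda^2)$. By a union bound, with probability $1-O(\Lambda/n)$ no node has two defects and no attribute draws a node three times. The expected number of defects involving an attribute of size greater than $\sigma$ is $o(1)$.

The attributes not involved in a given defect at $i$ are independent of that defect. By Poisson approximation, the sum of $C_k-1$ over those which are old and contain $i$ is within $\Lambda n^{-2/3}$ of $\xi$ in total variation. So the expected number of defects for which this sum is outside $\cB_3$ is also $o(1)$. Therefore, with high probability:
\begin{enumerate}[(A)]
\item $d$ and $d^*$ differ at no more than $\lambda^3$ nodes, and at these both lie in $\cB_4$.
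\item $H^*_x\ge n/\Lambda$ for all $x\in\cB_4$, and $\sum_{x\notin\cB_3}H^*_x\le n\lambda^{-4}$.
\end{enumerate}
For (B) we used $\dtv(d_1^*,\xi)\le\Lambda n^{-2/3}$, the Efron--Stein bound $\Var H^*_x\le\Lambda n$, and the inequalities of Chebyshev and Markov.

\emph{New attributes.} With probability $1-O(\Lambda n^{-1/3})$ the new draws are all distinct, they avoid the nodes where $d\ne d^*$, and no new attribute covers an old link. The two final histograms are then $H+\Xi$ and $H^*+\Xi$, where
\[
 \Xi=\sum_{k\text{ new}}U_k,\qquad
 U_k=\sum_{\text{draws $i$ of }k}\bigl(e_{d^*_i+C_k-1}-e_{d^*_i}\bigr),
\]
and $e_x$ are unit vectors. Condition on old attributes satisfying (A) and (B). Then the $U_k$ are independent and identically distributed. It remains to prove that $\dtv(\Xi,\Xi+H-H^*)\to0$.

Put $\phi_x=e_{x+1}-e_x$, $x_0=\lfloor\lambda\rfloor$ and $s_0=\lfloor\gamma\rfloor$. Call an integer vector $u$ \emph{neutral} if it is supported on $\cB_4$, $\|u\|_1\le\Lambda$, and $\sum_xu_x=\sum_xxu_x=0$. Both $\sum_id_i$ and $\sum_id_i^*$ are even. So by (A), $H-H^*$ equals $2j\phi_{x_0}$ plus a neutral vector, for an integer $j$ with $|j|\le\Lambda$. We treat the two kinds of shift in turn. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ has $r$ summands.

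Let $s\in\{s_0,s_0+1\}$ and $x,x+1\in\cB_4$. Consider the event that $C_k=s$ and the first draw has load $x$, and the same event with load $x+1$. By (B) both have probability at least $1/\Lambda$, and the two conditional laws of $U_k$ are translates of each other by $\phi_{x+s-1}-\phi_x$. By \eqref{eq:Overlap2}, this shift changes the law of $\Xi'$ by at most $\Lambda r^{-1/2}$. Now
\[
 \phi_{x+1}-\phi_x=(\phi_{x+s_0}-\phi_x)-(\phi_{x+s_0}-\phi_{x+1}),
\]
and a neutral vector is a signed sum of at most $\Lambda$ such second differences supported on $\cB_4$. Hence
\begin{equation}
 \label{eq:Neutral}
 \dtv(\Xi',\Xi'+u)\le\Lambda r^{-1/2}\qquad\text{for all neutral }u.
\end{equation}

Group the summands of $\Xi''$ into $r$ pairs. By (B), the law of a pair has a mixture component of weight at least $1/\Lambda$ of the following form: there are $2s_0$ draws with loads in $\cB_3$, and an independent fair coin selects the sizes $(s_0,s_0)$ for tails and $(s_0-1,s_0+1)$ for heads. Given that $k$ pairs use this component, we may let the first $N$ of them show heads, where $N$ is $\Bin(k,\frac12)$. Replacing $N$ by $\min\{N+1,k\}$ changes the law of $\Xi$ by at most $\Lambda r^{-1/2}$. Unless $N=k$, it raises the total load by $2$. It therefore adds to $\Xi''$ the vector $2\phi_{x_0}$ plus a neutral vector, and $\Xi'$ is independent of all these variables. By \eqref{eq:Neutral}, $\dtv(\Xi,\Xi+2\phi_{x_0})\le\Lambda r^{-1/2}$. The triangle inequality completes the proof.
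\qed
\end{proof}

\subsection{Likelihood ratios in the urn model}
\label{sec:Likelihood}

We need a local limit theorem in growing dimension. It is proved by the usual method of exponential tilting.

\begin{mylemma}
\label{lem:LLT}
Let $U_1,\dots,U_n$ be independent random vectors in $\Z^k$, where $k\le n^{0.01}$. Assume that $|U_i-\E U_i|\le n^{0.01}$ for all $i$, and that $\sum_i\ov(U_i;e_j)\ge n^{0.99}$ for all $j$. Let $S=\sum_iU_i$, and let $\varphi$ be the normal density with the same mean and covariance as $S$. Then $\pr(S=x)\sim\varphi(x)$, uniformly for $x\in\Z^k$ with $|x-\E S|\le n^{0.51}$.
\end{mylemma}

\begin{proof}
Let $\Sigma=\Cov S$, $w=x-\E S$ and $a=\Sigma^{-1}w$. By \eqref{eq:Overlap1} the eigenvalues of $\Sigma$ lie in $[n^{0.98}/4,\,n^{1.02}]$, so $|a|\le4n^{-0.47}$. We have
\[
 \pr(S=x)=(2\pi)^{-k}\int_{[-\pi,\pi]^k}\E e^{(a+\ii\theta)\cdot(S-x)}\,d\theta .
\]
For $|\theta|\le n^{-0.47}$ the logarithm of the integrand is
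\[
 -\tfrac12w^\top\Sigma^{-1}w-\tfrac12\theta^\top\Sigma\theta+O(n^{1.03-1.41}).
\]
Tilting by $a$ changes the point probabilities of each $U_i$, and hence its overlaps, by a factor $1+o(1)$. So for the remaining $\theta$, \eqref{eq:Overlap1} bounds the modulus of the integrand by its value at $0$ times $\exp(-cn^{0.98}|\theta|^2)\le\exp(-cn^{0.04})$. This part, and the corresponding tail of the Gaussian integral, are negligible compared with $(2\pi)^{-k/2}(\det\Sigma)^{-1/2}=\exp(-O(n^{0.01}\log n))$.
\qed
\end{proof}

For an integer vector $t=(t_y)_{y\in\cY}\ge0$, let $P^t$ be the law of the loads when, for each $y$, $t_y$ balls of weight $y$ are thrown independently and uniformly at the $n$ nodes. The next lemma shows that for a change of $t$ which preserves the total weight, the loads are asymptotically as informative as $n$ independent observations.

\begin{mylemma}
\label{lem:LR}
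Let $\nu$ be admissible with $n\nu$ integer, and let $g$ satisfy \eqref{eq:g}. There are a set $\cE\subset\Z^n$ and a function $\Delta'$ on $\cE$ with the following property. Suppose that $b=O(n^{-1/2})$, and that the integers $t_y=n\nu_y(1+bg(y))+O(\Lambda)$ satisfy $\sum_yyt_y=n\sum_yy\nu_y$. Then $P^t(\cE)\to1$ and
\[
 \log\frac{P^t(d)}{P^{n\nu}(d)}=b\,\Delta'(d)-\tfrac12(1+o(1))\,nb^2J+o(1),
\]
uniformly in $\nu$, $g$ and $d\in\cE$.
\end{mylemma}

\begin{proof}
Take $n$ independent copies of $X$. Let $S$ be their sum and let $\boldsymbol\xi$ be the vector of their weights $\xi_\nu$. Given $S=t$, the law of $\boldsymbol\xi$ is $P^t$. By Bayes' formula,
\begin{equation}
 \label{eq:Bayes}
 \frac{P^t(d)}{P^{n\nu}(d)}
 =\frac{\pr(S=t\mid\boldsymbol\xi=d)}{\pr(S=n\nu\mid\boldsymbol\xi=d)}\cdot\frac{\pr(S=n\nu)}{\pr(S=t)} .
\end{equation}
By Stirling's formula the second factor is $\exp(\frac12nb^2\|g\|^2+o(1))$, and $\pr(S=t)\ge n^{-\Lambda}$. Given $\boldsymbol\xi$, the copies remain independent, and each lies in a coset of the lattice $\mathbb L=\{x\in\Z^{\cY}:\sum_yyx_y=0\}$. We apply Lemma~\ref{lem:LLT} on this lattice.

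\emph{A basis with large overlaps.} Let $j_0=\lfloor\sqrt\gamma\rfloor$, $y_0=j_0(j_0+1)$ and
\[
 u_0=e_{y_0}+\sum_{j=1}^{j_0}(e_{y_0-j}-e_{y_0+j}).
\]
This vector lies in $\mathbb L$ and has coordinate sum $1$. Together with the second differences $e_y-2e_{y+1}+e_{y+2}$ it forms a basis of $\mathbb L$. The coordinate map and its inverse have norm at most $\Lambda$.

The overlap of $X$ along a second difference is at least $1/\Lambda$, since only three coordinates are involved and their means lie in $[1/\Lambda,\Lambda]$. On the support of $u_0$ we have $\nu_y\ge c\beta\sqrt\gamma$. The Hellinger affinity between Poisson$(\nu_y)$ and its unit shift is $\E\sqrt{X_y/\nu_y}=1-O(1/\nu_y)$. Hence the affinity between $X$ and $X+u_0$ is $1-O(1/\beta)$, and $\ov(X;u_0)\to1$.

Shifts in $\mathbb L$ preserve $\xi_\nu$, so each of these overlaps is the mean of the corresponding conditional overlap given $\xi_\nu$. By \eqref{eq:Overlap1}, the matrix $W=\E\Cov(X\mid\xi_\nu)$ is therefore at least $1/\Lambda$ on the span of $\mathbb L$. All matrix inverses below are taken on this span.

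\emph{The good set.} Consider the sums over $i$ of the entries of $\E[X\mid\xi_\nu=d_i]$, of the entries of $\Cov(X\mid\xi_\nu=d_i)$, and of the conditional overlaps along the basis vectors. Let $\cE$ consist of the possible values $d$ of $\boldsymbol\xi$ such that $\sum_id_i=n\sum_yy\nu_y$, $\max_id_i\le n^{0.002}$, and each of these sums is within $n^{0.505}$ of its expectation under $\pr$.

The first condition holds surely under $P^t$. Note that $\|X\|_1\le\xi_\nu$ and $\E e^{\xi_\nu/\lambda}=O(1)$. By truncation at $n^{0.002}$ and Hoeffding's inequality, the other conditions fail with $\pr$-probability at most $\exp(-n^{0.001})$. Dividing by $\pr(S=t)\ge n^{-\Lambda}$ gives $P^t(\cE)\to1$.

For $d\in\cE$, Lemma~\ref{lem:LLT} applies in the above basis to the conditional law of $S$, at both $t$ and $n\nu$. The conditional mean is $n\nu+R(d)$ with $|R(d)|\le\Lambda n^{0.505}$, and the conditional covariance is $nW+O(\Lambda n^{0.505})$. With $u=(\nu_yg(y))_y$, the logarithm of the first factor in \eqref{eq:Bayes} is therefore
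\[
 b\,u^\top W^{-1}R(d)-\tfrac12nb^2\,u^\top W^{-1}u+o(1).
\]
We take $\Delta'(d)=u^\top W^{-1}R(d)$.

\emph{The quadratic term.} Let $K$ be the nonnegative symmetric operator on $\cH$ with $\langle f,Kf\rangle=q(f)$. By Lemma~\ref{lem:Fourier}(ii), $\|K\|\to0$. We have
\[
 u^\top W^{-1}u=\sup_{f\in\R^{\cY}}\{2f\cdot u-f^\top Wf\}.
\]
Adding a multiple of $y$ to $f(y)$ changes neither term, so we may restrict to $f\in\cH$. There $f\cdot u=\langle f,g\rangle$ and $f^\top Wf=\|f\|^2-q(f)$. Hence
\[
 u^\top W^{-1}u-\|g\|^2=\langle g,K(1-K)^{-1}g\rangle\sim q(g)\sim J
\]
by Lemma~\ref{lem:Fourier}(iii).
\qed
\end{proof}

\subsection{Proofs of Theorems \ref{the:Moment}, \ref{the:Upper}, and \ref{the:Lower}}

\begin{proof}[of Theorem~\ref{the:Moment} and Theorem~\ref{the:Upper}]
Write $[f]=n^{-1}\sum_if(D_i)$, and let $\simeq$ denote equality up to $O_p(\Lambda/n)$. Define
\begin{gather*}
 f_0(d)=\frac{d-\lambda}{\lambda},\qquad
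 f_2(d)=\Bigl(2+\frac1\gamma\Bigr)f_0(d)-\frac{(d-\lambda)^2-\sigma^2}{\lambda\gamma},\\
 f_3(d)=f_0(d)-\frac{\sin(\omega d)}{A}.
\end{gather*}

\emph{Linearisation.} Lemma~\ref{lem:CLT} and Taylor expansion give $\hat\mu_2/\mu-1\simeq[f_2]$ and $\hat\gamma/\gamma-1\simeq[f_0-f_2]$. Since $\gamma\sin\omega=2\pi$, the number $\varrho=e^{\psi(\ii\omega)}=e^{-\mu(1-\kappa)}$ is real, and
\begin{equation}
 \label{eq:Deriv}
 \psi'(\ii\omega)=\lambda\kappa e^{\ii\omega}=\lambda+O(\mu),\qquad
 \psi''(\ii\omega)=\sigma^2+O(\lambda).
\end{equation}
In particular $\E\xi\cos(\omega\xi)=\varrho\lambda\kappa\cos\omega=A/\tan\omega$. Also $\hat\omega-\omega\simeq-(\hat\gamma/\gamma-1)\tan\omega$. It follows that
\[
 \frac1n\sum_i\sin(\hat\omega D_i)\simeq[\sin(\omega\,\cdot)]-A[f_0-f_2]=A[f_2-f_3].
\]
With $w=4A^2/(1+4A^2)$ we conclude from \eqref{eq:Mu3} that
\[
 \hat\mu_3/\mu-1\simeq[f],\qquad f=(1-w)f_2+wf_3 .
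\]
Here $\E f_2(\xi)=\E f(\xi)=0$, and Lemma~\ref{lem:CLT} applies to $f$ because $w/A\le1$. For $\hat\mu_2$ and $\hat\mu_3$ it remains to show that $\Sigma(f_2)\to2$ and $\Sigma(f)\sim v$.

\emph{The second term of \eqref{eq:Sigma}.} The functions $g$ associated with $f_2$ and $f_3$ are
\[
 g_2(y)=\frac{y(2\gamma+1-y)}{\lambda\gamma},\qquad
 g_3(y)=\frac y\lambda-\frac{\sin(\omega y)}{2\pi\mu\kappa}.
\]
Any convex combination $g$ of these satisfies $g(\lfloor\gamma\rfloor)=O(1/\mu)$ and $g(y+1)-g(y)=O((1+|y-\gamma|)/(\lambda\gamma))$. Hence $\Var g(Y+1)=O(\lambda^{-2})$, $\E g(Y)=O(1/\mu)$, and $\E g(Y+1)-\E g(Y)=O(\lambda^{-1}\gamma^{-1/2})$. The second term of \eqref{eq:Sigma} is thus $O(\lambda^{-1}+\mu^{-1}\gamma^{-1/2})=o(1/\mu)$.

\emph{The first term of \eqref{eq:Sigma}.} The cumulants of $\xi$ are $\mu\E Y^j$, which gives $\Var f_0(\xi)=1/\mu+1/\lambda$ and $\Var f_2(\xi)\to2$. By \eqref{eq:Deriv}, $\E f_0(\xi)\sin(\omega\xi)=A/\lambda$ and $\E f_2(\xi)e^{\ii\omega\xi}=O(\varrho(1+\beta)/\gamma)=o(A)$. Therefore
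\[
 \Cov(f_2(\xi),f_3(\xi))=o(1),\qquad
 \Var f_3(\xi)=\frac1\mu-\frac1\lambda+\frac{1-\re e^{\psi(2\ii\omega)}}{2A^2}.
\]
The term $\re e^{\psi(2\ii\omega)}$ may be dropped. Indeed, it tends to zero along subsequences with $\beta\to\infty$, and $A^{-2}=O(\mu^{-2})$ along subsequences with bounded $\beta$. Since $2(1-w)^2+w^2/(2A^2)=2(1-w)$, we obtain
\[
 \Sigma(f)\sim\frac1\mu+2(1-w)=\frac1\mu+\frac1{\frac12+2A^2}.
\]
Finally, $\kappa\to1$ and $\log\varrho=-2\pi^2\beta(1+O(1/\gamma))$. If $\beta\le\log^2\mu$, then $2A^2\sim8\pi^2\mu^2e^{-4\pi^2\beta}$. Otherwise both quantities tend to zero. So $\frac12+2A^2\sim J$, as required.

\emph{The estimator $\hat\mu_1$.} We have $2N_{S_2}=n\bar D^2(1+1/\hat\mu_2)$ and $n\bar D=\sum_k(C_k)_2+O_p(\Lambda)$. A triangle contained in no $W_k$ has its links covered by three distinct attributes, so the expected number of these is at most $\lambda^3$. The expected number of ways to choose a node triple and two attributes containing it is at most $\Lambda/n$. Hence $6N_{K_3}=\sum_k(C_k)_3+O_p(\Lambda)$, and Taylor expansion gives
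\[
 \frac{\hat\mu_1-\mu}{1+\mu}\simeq
 \frac1m\sum_k\Bigl(\frac{2(C_k)_2}{\gamma^2}-\frac{(C_k)_3}{\gamma^3}-1\Bigr)-\frac{[f_2]}{1+\mu}.
\]
Each summand equals $(C_k-\gamma)/\gamma$ plus a remainder with mean $O(1/n)$ and variance $O(\gamma^{-2})$. Since $m\gamma=n\mu$, the right side is $(n\mu)^{-1}\sum_k(C_k-\gamma)+o_p((n\mu)^{-1/2})$. The claim follows because $\sum_kC_k$ is $\Bin(nm,p)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Lower}]
Theorems~\ref{the:Moment} and~\ref{the:Upper} hold along every sequence satisfying \eqref{eq:Regime}, and $\mu$ and $v$ vary by a factor $1+o(1)$ over the sets $\Theta$. This proves the two equalities.

For the inequalities we use the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} in the following form. Let $(Q_h)_{h\in\R}$ be a sequence of experiments such that, under $Q_0$ and for every $h$,
\begin{equation}
 \label{eq:LAN}
 \log\frac{dQ_h}{dQ_0}=h\Delta-\frac{h^2}2+o_p(1),\qquad \Delta\dto N(0,1).
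\end{equation}
If the numbers $\vartheta_h$ converge to $h$, then all statistics $T$, possibly randomised, satisfy $\sup_F\liminf_n\max_{h\in F}\E_h\ell(T-\vartheta_h)\ge\E\ell(Z)$, where $F$ ranges over finite sets.

Suppose first that $u\sim1/\mu$. Keep $m$ fixed, put $p_h=p(1+h\sqrt{u/n})$, and reveal all the sets $W_k$. This experiment consists of $nm$ Bernoulli trials and satisfies \eqref{eq:LAN}, which proves (ii). It also proves (i) along the indices with $\beta\le(\log\mu)/100$, because there $J\ge\mu^{3/2}$ and $v\sim1/\mu$. From now on we may assume $\beta\gg1$.

\emph{The alternatives.} For fixed $h$, let
\[
 a=\frac h{\mu\sqrt{nv}},\qquad b=\frac h{J\sqrt{nv}},\qquad
 m_h=\lfloor m(1+2b)\rfloor,\qquad p_h=p(1+a-b).
\]
Then $a,b=O(n^{-1/2})$, $(m_h,p_h)\in\Theta(v,3|h|)$, and $\sqrt{n/v}\,(m_hp_h-\mu)/\mu\to h$. By Lemma~\ref{lem:Urn} we may work in the urn model. We shall construct an observation which satisfies \eqref{eq:LAN} and from which $D^*$ can be simulated.

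Let $\pi_s$ be the $\Bin(n,p)$ probabilities, and let $I=\{s:\pi_s\ge\lambda^{-100}\}$. This is an interval with $\max I=O(\gamma+L)$. Merge all other sizes into one class $*$, whose probability satisfies $1/\Lambda\le\pi_*\le\lambda^{-98}$. Given that it lies in this class, a size is stochastically at most $1+\max I+\Bin(n,p)$, so its second moment is $O(\lambda^2)$. Let $M=(M_s)_{s\in I\cup\{*\}}$ count the attributes in each class.

Revealing $M$ would disclose $m_h$, so we reveal a shifted version. There is a function $g_0(s)=2+\gamma-s+O(\lambda^{-40})$ on $I$ with
\[
 \sum_{s\in I}\pi_sg_0(s)=2,\qquad \sum_{s\in I}(s)_2\,\pi_sg_0(s)=0 .
\]
Indeed, by the Cauchy--Schwarz inequality $2+\gamma-s$ satisfies both equations up to $O(\lambda^{-46})$, and this error can be removed at two consecutive sizes near $\gamma$. Next choose integers $\delta_s=\delta_s(h)$ for $s\in I$, vanishing when $h=0$, such that
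\begin{equation}
 \label{eq:delta}
 \delta_s=bm\pi_sg_0(s)+O(\Lambda),\qquad
 \sum_s\delta_s=m_h-m,\qquad \sum_s\binom s2\delta_s=0 .
\end{equation}
After rounding, the first sum can be corrected at one size near $\gamma$. The second can then be corrected using $e_s-2e_{s+1}+e_{s+2}$, which changes the two sums by $0$ and $1$. Set $\delta_*=0$.

Let $D^I$ be the loads produced by the attributes with sizes in $I$, and let $Q_h$ be the law under $(m_h,p_h)$ of
\[
 (N,D^I),\qquad\text{where}\quad N=M-\delta(h).
\]
To simulate $D^*$ from this pair without knowing $h$, add $N_*$ attributes whose sizes are $\Bin(n,p)$ conditioned to lie outside $I$. The only error is the use of $p$ in place of $p_h$. These conditional laws form an exponential family with variance $O(\lambda^2)$, and the natural parameter changes by $O(n^{-1/2})$. The total Kullback--Leibler divergence is thus $O(m\pi_*\lambda^2/n)=o(1)$. Since $\ell$ is bounded, it suffices to prove \eqref{eq:LAN} for $Q_h$.

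\emph{The law of $N$.} Write $m_s=m\pi_s$. Taylor expansion gives
\[
 \E_hM_s=m_s\bigl(1+a(s-\gamma)+b(2+\gamma-s)\bigr)+O(\Lambda),\qquad s\in I.
\]
Up to $O(\Lambda)$, $\E_hM_*$ is the sum of the same main terms over $s\notin I$. By \eqref{eq:delta}, $\E_hN_s=m_s+h\epsilon_s+O(\Lambda)$ for numbers $\epsilon_s$ not depending on $h$, where
\[
 h\epsilon_s=m_s\bigl(a(s-\gamma)+O(b\lambda^{-40})\bigr)\quad(s\in I),\qquad
 \epsilon_*=O(m_*\lambda n^{-1/2}).
\]
Hence $h^2\sum_s\epsilon_s^2/m_s=m\gamma a^2+o(1)=h^2/(\mu v)+o(1)$.

Call $N$ \emph{typical} if $|N_s-m_s|\le n^{0.51}$ for all $s\in I\cup\{*\}$. This has probability $1-o(1)$ under every $Q_h$. The sum of the coordinates of $N$ is $m$ for every $h$. There are at most $\Lambda$ classes, each with $m_s\ge n/\Lambda$. So Stirling's formula for the multinomial law gives, uniformly over typical $N$,
\[
 \log Q_h(N)=-\sum_s\frac{(N_s-\E_hN_s)^2}{2m_s}+c_n+o(1),
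\]
where $c_n$ depends on neither $h$ nor $N$. Consequently
\begin{equation}
 \label{eq:LR1}
 \log\frac{Q_h(N)}{Q_0(N)}=h\sum_s\frac{\epsilon_s(N_s-m_s)}{m_s}-\frac{h^2}{2\mu v}+o(1).
\end{equation}

\emph{The law of $D^I$ given $N$.} Fix a typical $N$. On $\cY=\{y\ge1:y+1\in I\}$ define, with $s=y+1$,
\[
 \nu_y=\frac{sN_s}{n},\qquad g(y)=\frac{m_s}{N_s}\,g_0(s),\qquad t_y=s(N_s+\delta_s).
\]
Under $Q_h$ the conditional law of $D^I$ is $P^t$, and under $Q_0$ it is $P^{n\nu}$. Because $sm_s/n=\mu\pr(\Bin(n-1,p)=y)$ and $N_s/m_s=1+O(n^{-0.48})$, the vector $\nu$ is admissible and $g$ satisfies \eqref{eq:g}. Neither depends on $h$. By \eqref{eq:delta}, $t$ satisfies the assumptions of Lemma~\ref{lem:LR}. Since $nb^2J=h^2/(Jv)\le h^2$, that lemma gives, for $D^I\in\cE=\cE(N)$,
\begin{equation}
 \label{eq:LR2}
 \log\frac{Q_h(D^I\mid N)}{Q_0(D^I\mid N)}=h\,\frac{\Delta'(D^I)}{J\sqrt{nv}}-\frac{h^2}{2Jv}+o(1).
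\end{equation}

\emph{Conclusion.} Let $\cE'$ be the event that $N$ is typical and $D^I\in\cE(N)$. Then $Q_h(\cE')\to1$ for every $h$. Add \eqref{eq:LR1} and \eqref{eq:LR2}, and note that $1/(\mu v)+1/(Jv)=1$. Uniformly on $\cE'$ we obtain $\log dQ_h/dQ_0=h\Delta-h^2/2+o(1)$, for a statistic $\Delta$ not depending on $h$. Integrating over $\cE'$ shows that $\E_0[e^{h\Delta}\mid\cE']\to e^{h^2/2}$ for all $h$. Convergence of moment generating functions implies $\Delta\dto N(0,1)$ under $Q_0$, and \eqref{eq:LAN} follows.
\qed
\end{proof}

\section{Conclusions}
\label{sec:Conclusions}

We determined the best accuracy with which the attribute intensity of a binomial random intersection graph can be estimated from its degrees, in the regime \eqref{eq:Regime}. Three averages extract all the available information: the mean degree, the degree variance, and one sine coefficient. Counting triangles brings no first-order gain below $m/n=(\log\mu)/(4\pi^2)$, and the sine coefficient brings none above twice that value.

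The formula for $v$ is asymptotic in $\mu$ and $\gamma$, and we have not computed the optimal variance for fixed values of these parameters. The bound on the mean degree is used to control overlaps between attributes and the dimension in the local limit theorem. We do not know how far it can be relaxed. It is also open how the thresholds move when the communities are thinned as in \cite{KvLL}.

\end{document}
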